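# Identifying effects of multiple confounded treatments without a majority of null treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several treatments share an unmeasured confounder, their effects can be identified if enough of them are null, even if we do not know which. For unrestricted outcome models, the existing guarantee asks for a majority: $(p+q)/2$ of the $p$ treatments when the confounder has dimension $q$. We ask how many null treatments a given treatment-confounder distribution actually requires, if identification is to hold for every outcome model. The answer depends on how the confounder changes the dependence among the treatments. If they are conditionally independent, a majority is necessary. For normal mixtures we compute the exact number from the graphs of differences between precision matrices, and for generic parameters it is one. For normal treatments whose natural parameters are affine in a continuous confounder, the number is generically $q$ or $q+1$, whatever the value of $p$. With a categorical confounder, identification from one null treatment is Lipschitz stable on an open dense set of distributions. The effects can then be estimated at the ordinary nonparametric regression rate, up to the error in the treatment model.

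## 1. Introduction

Studies of gene expression, drug use and environmental exposure often record many treatments that are influenced by the same unmeasured variable. A treatment known to have no effect on the outcome can be used to remove this confounding. Investigators seldom know which treatments have no effect, but they may be willing to assume that some number of them do not. How plausible this assumption is depends on the number. Among 17 candidate genes selected for their likely relevance to obesity, it is easy to believe that one is null and much harder to believe that nine are. In this paper, we treat the required number as a property of the treatment-confounder distribution and compute it.

### 1.1 Related work

Wang and Blei (2019) proposed to learn a shared confounder from conditionally independent treatments. D'Amour (2019) and Ogburn et al. (2019) showed that this alone does not identify causal effects. Miao et al. (2023) proved identification for unrestricted outcome models under three conditions: the treatment-confounder distribution is identified up to relabeling of the confounder, a completeness condition holds, and at least $(p+q)/2$ of the $p$ confounded treatments are null. They noted that normal mixtures satisfy the first condition while allowing dependence among the treatments, and they use the same count for these models as for factor models. Our question comes from that observation.

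Majority rules also appear in work on invalid instruments (Kang et al., 2016) and multiple outcomes (Wang et al., 2017). They can be relaxed to plurality conditions (Guo et al., 2018). In this way Tang et al. (2023) identify multi-treatment effects with $q+1$ null treatments in parametric, chiefly linear, outcome models. A plurality condition excludes coincidences among the unknown effects. Our conditions concern only the treatment-confounder distribution, and no outcome model is excluded.

More recently, Miao (2025) allows arbitrary dependence among treatments by using several outcomes, with identification resting on two majority rules. Jung (2026) aggregates over candidate proxy blocks when the valid block is unknown. Saha et al. (2026) identify multi-treatment effects under a categorical confounder, assuming conditionally independent treatments and a parameterized outcome model. Changes in covariance across regimes are a known source of identification in linear models (Rigobon, 2003). We are not aware of earlier work that determines the necessary number of null treatments from the dependence among them.

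### 1.2 Contribution

In Section 2, we define the required number $\nu$ of null treatments and show that conditional independence forces a majority. In Section 3, we compute $\nu$ for every categorical confounder with polynomial posterior log odds, which covers all normal mixtures. In Section 4, we treat continuous confounders and verify that the first condition of Miao et al. (2023) can be met in the models we use. The main values are as follows.

| Treatment-confounder distribution | Required number $\nu$ |
|---|---|
| Conditionally independent treatments | at least $\lfloor p/2\rfloor+1$ |
| Factor model with normal errors, generic loadings | $\lceil (p+q)/2\rceil$ |
| Normal mixture | given exactly by Theorem 1 |
| Generic normal mixture | $1$ |
| Generic normal model affine in a $q$-dimensional confounder | $q$ or $q+1$ |

Section 5 establishes stability and a rate of estimation, and Section 6 discusses limitations. All proofs are in the supplement.

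## 2. Preliminaries and the required number of null treatments

Let $X=(X_1,\ldots,X_p)^{\rm T}$ be $p\ge2$ continuous confounded treatments, $U$ an unobserved confounder, $Y$ the outcome and $Y(x)$ the potential outcome. The range $\mathcal X$ of $X$ is $\mathbb R^p$ or a compact rectangle. We write $f$ for a density or mass function, $x_N$ for the coordinates indexed by $N$, and $x_{-N}$ for the others. Equalities between functions hold almost everywhere. We keep the following conditions from Miao et al. (2023).

**Assumption 1.**

(i) Consistency, ignorability and positivity: $Y=Y(X)$, $Y(x)\perp\!\!\!\perp X\mid U$, and $f(x\mid u)>0$ on $\mathcal X$.

(ii) Equivalence: within the model assumed for $f(x,u)$, the marginal $f(x)$ determines $f(x,u)$ up to an invertible transformation of $U$.

An *outcome model* is a measurable function $m(u,x)$, standing for $E(Y\mid u,x)$, such that
$$
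g_m(x)=\int m(u,x)f(u\mid x)\,du,\qquad \mu_m(x)=\int m(u,x)f(u)\,du \tag{1}
$$
converge absolutely for almost every $x$. The data give $g_m(x)=E(Y\mid x)$, and the target is $\mu_m(x)=E\{Y(x)\}$. We say that $m$ *ignores* $N$, or that the treatments in $N$ are null, if $m$ is a function of $(u,x_{-N})$.

Two index sets $N,N'$, possibly equal, are *confusable* if there exist $m$ ignoring $N$ and $m'$ ignoring $N'$ with $g_m=g_{m'}$ and $\mu_m\ne\mu_{m'}$. Subsets of confusable sets are confusable. We define
$$
\nu=\min\{t:\text{no two sets of size }t\text{ are confusable}\}.
$$
This number is unchanged by relabeling $U$. Under equivalence, it is therefore determined by the distribution of the treatments alone.

**Lemma 1.** *Under Assumption 1, the restriction that at least $t$ treatments are null identifies $E\{Y(x)\}$, whatever the true outcome distribution, if and only if $t\ge\nu$.*

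Null treatments can also be defined through $f(y\mid u,x)$. Applying Lemma 1 to the indicators $1(Y\le y)$ shows that $\nu$ such treatments identify the whole distribution of $Y(x)$. A lower bound on $\nu$ carries over to this definition when the confusing models are bounded, because they can then be rescaled to models for a binary outcome.

In this notation, Theorem 2 of Miao et al. (2023) gives $\nu\le\lceil(p+q)/2\rceil$ when $f(u\mid x)$ is complete in every $q$ treatments. Under conditional independence, no choice of distributions removes the need for a majority.

**Proposition 1.** *Let $U$ range over a finite set or an open subset of $\mathbb R^q$. Suppose the treatments are mutually independent given $U$, none is independent of $U$, and each $f(x_i\mid u)$ is positive and continuous in $u$. Then $\nu\ge\lfloor p/2\rfloor+1$.*

## 3. Identification with a categorical confounder

### 3.1 Identification

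Suppose $U$ has $K\ge2$ levels and
$$
f(u\mid x)=\frac{\exp P_u(x)}{\sum_{v=1}^K\exp P_v(x)}, \tag{2}
$$
where the $P_u$ are polynomials, no two of which differ by a constant.

A polynomial $Q$ *splits over* $(N,N')$ if $Q=Q'(x_{-N})+Q''(x_{-N'})$ for polynomials $Q',Q''$. Equivalently, no monomial of $Q$ has a set of variables that meets both $N$ and $N'$. Let $G_{uv}$ be the graph on the treatments that joins $i\neq j$ when some monomial of $P_u-P_v$ is divisible by $x_ix_j$. For a graph $G$, let $b(G)$ be the largest $t$ for which there are two disjoint sets of $t$ vertices with no edge between them.

**Theorem 1.** *Under model (2), the following hold.*

*(i) If $P_u-P_v$ splits over $(N,N')$ for some $u\ne v$, then $N$ and $N'$ are confusable. If $\mathcal X$ is compact, the confusing models can be taken bounded.*

*(ii) Otherwise they are not confusable. In fact, if $m$ ignores $N$ and $m'$ ignores $N'$, then for almost every $x$ the equality $g_m(x)=g_{m'}(x)$ implies $m(u,x)=m'(u,x)$ for all $u$.*

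*(iii) If every $P_u-P_v$ with $u\neq v$ involves every treatment, then*
$$
\nu=1+\max_{u\ne v}b(G_{uv}). \tag{3}
$$

The condition in (iii) says that $f(u\mid x)$ is complete in each single treatment, for almost every value of the others. If some $G_{uv}$ has no edges, (3) equals $\lfloor p/2\rfloor+1$, which is the count of Miao et al. (2023). Adding edges can only lower this number, and complete graphs give $\nu=1$.

To see the mechanism, take $p=K=2$. Models $a_u(x_2)$ and $a_u'(x_1)$ that disagree can give the same regression only if
$$
\frac{f(U=1\mid x)}{f(U=2\mid x)}=-\frac{a_2(x_2)-a'_2(x_1)}{a_1(x_2)-a'_1(x_1)}.
$$
Under conditional independence the odds are a function of $x_1$ times a function of $x_2$, and such a product has this form. On an $n\times n$ grid, however, the right side is rational in only $4n$ numbers. The $n^2$ values of a factor $\exp(cx_1x_2)$ with $c\ne0$ are almost surely algebraically independent, so such a factor cannot be matched. This argument needs no smoothness of the outcome model.

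**Example 1.** Let $X\mid U=u\sim N(\theta_u,\Omega_u^{-1})$ with distinct components. Equivalence holds by Yakowitz and Spragins (1968). The graph $G_{uv}$ joins $i$ and $j$ exactly when $(\Omega_u)_{ij}\ne(\Omega_v)_{ij}$. It is the differential network studied in gene expression analysis (Zhao et al., 2014). Outside finitely many hyperplanes of precision matrices, one null treatment of unknown identity suffices, for every $p$ and $K$.

For instance, suppose $X_1\mid U=u$ is normal and $X_2=c_UX_1+\varepsilon$, with independent standard normal $\varepsilon$ and distinct slopes $c_u$. Knowing that at most one of the two treatments directly affects $Y$ then identifies $E\{Y(x)\}$. The majority rule would require both to be null.

**Example 2.** The graphs need not be complete. In the setting of (iii), suppose each $G_{uv}$ contains each edge independently with probability $\rho$. A union bound gives
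$$
\Pr(\nu>t)\le\binom K2\binom pt^2e^{-\rho t^2}.
$$
Fix $K$ and let $p\to\infty$. For fixed $\rho$, this tends to zero at $t=\lceil2\rho^{-1}\log p\rceil$. For $\rho=d/p$ with fixed $d\ge4$, the bound $\binom pt\le(ep/t)^t$ shows that it tends to zero at $t=\lceil2p(\log d)/d\rceil$. An average degree of 100 thus reduces the required share of null treatments to below 10%.

Part (ii) is pointwise in $x$. Identification therefore persists when the $\nu$ null treatments differ across the cells of an unknown countable measurable partition of $\mathcal X$: we apply (ii) on the intersections of the cells of two rival partitions. In such a model, every treatment may be active somewhere.

### 3.2 Bounded outcomes with unbounded treatments

On a compact rectangle, Theorem 1 is exact under both definitions of a null treatment. On $\mathbb R^p$, a bound on the outcome can exclude further rival models. The next result gives the exact criterion for normal mixtures under the distributional definition. From now on, $R$ denotes the complement of $N\cup N'$.

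**Proposition 2.** *Consider a normal mixture on $\mathbb R^p$ that satisfies the condition in Theorem 1(iii). Nonempty sets $N,N'$ are confusable by bounded outcome models if and only if, for some $u\ne v$, we can write $P_u-P_v=Q'(x_{-N})+Q''(x_{-N'})$ where, for a set of $x_R$ of positive measure, $Q'$ is bounded below in $x_{N'}$ and $Q''$ is bounded above in $x_N$.*

For example, with equal covariance matrices the differences are linear, so one null treatment suffices for bounded outcomes. That conclusion rests entirely on the tails, since a majority is needed on every compact rectangle. Identification through the graphs $G_{uv}$ holds on any rectangle, however small.

## 4. Identification with a continuous confounder

### 4.1 The treatment-confounder model

Let $U$ range over an open set $\mathcal U\subset\mathbb R^q$, let $\mathcal X=\mathbb R^p$, and suppose
$$
f(x,u)=h(u)\exp\{T_0(x)+u^{\rm T}T(x)\},\qquad T_k(x)=c_k^{\rm T}x-\tfrac12x^{\rm T}M_kx\quad(0\le k\le q). \tag{4}
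$$
Here $T=(T_1,\ldots,T_q)^{\rm T}$, the $M_k$ are symmetric, and $h$ is an unspecified positive continuous function. Given $U=u$, the treatments are normal with precision matrix $M_0+\sum_ku_kM_k$, which we assume positive definite on $\mathcal U$. The factor model with normal errors is the case $M_1=\cdots=M_q=0$.

**Proposition 3.** *Consider the distributions (4) for which every nontrivial linear combination of $M_1,\ldots,M_q$ has rank greater than $4q$. This model satisfies the equivalence assumption, with an affine transformation of $U$. The rank condition holds generically if $p\ge5q$.*

### 4.2 Identification

**Theorem 2.** *Consider model (4) with $p\ge q+1$.*

*(i) For $(c_k,M_k)_{1\le k\le q}$ outside a proper algebraic subset, $q\le\nu\le q+1$, whatever $h$ and $T_0$ are.*

*(ii) If $M_1=\cdots=M_q=0$ and any $q$ rows of $(c_1,\ldots,c_q)$ are linearly independent, then $\nu=\lceil(p+q)/2\rceil$.*

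The lower bound in (i) holds even when the null treatments are known. Generically, then, not knowing their identity costs at most one additional null treatment. The upper bound in (ii) is that of Miao et al. (2023). The proof of (i) gives explicit determinants whose nonvanishing certifies $\nu\le q+1$ for given parameters.

For a scalar confounder, the graph formula reappears.

**Theorem 3.** *In model (4), let $q=1$ and let $M=M_1$ be nonsingular. Let $G$ join $i\ne j$ when $M_{ij}\ne0$.*

*(i) If $G$ is not complete, then $\nu=1+b(G)$.*

*(ii) If $G$ is complete, then $\nu\in\{1,2\}$. If $M$ is also definite, then $\nu=1$ if and only if every angle $\arccos\{M_{ij}/(M_{ii}M_{jj})^{1/2}\}$, $i\ne j$, is an irrational multiple of $\pi$.*

The arithmetic condition arises from composing two reflections of an ellipse. The same mechanism governs uniqueness in the Dirichlet problem for the wave equation (John, 1941). Irrationality cannot be verified from a finite sample, so the usable conclusion is that two null treatments suffice.

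**Example 3.** Let $X=\alpha S+S^{1/2}\varepsilon$, where the confounder $S$ has a positive continuous density on $(0,\infty)$ and $\varepsilon\sim N(0,\Sigma)$ is independent of $S$. This is model (4) with $U=1/S$ and $M=\Sigma^{-1}$, and equivalence holds for $p\ge5$. If no partial correlation of $\varepsilon$ vanishes, two null treatments suffice, and for almost every $\Sigma$ one does. If instead $\Sigma$ is diagonal, a majority is required. The same is true if the factor $S^{1/2}$ is removed and $\Sigma^{-1}\alpha$ has no zero entry.

## 5. Estimation

### 5.1 Stability

The proof of Theorem 1 uses the exact form of (2), so one may suspect that its conclusion is fragile. We now show that it is typically stable.

Let $U$ have $K$ levels, and let $\kappa(x)$ be the vector with entries $f(u\mid x)$. Fix a compact rectangle $\mathcal B\subset\mathcal X$ with nonempty interior. Write $\|\cdot\|$ for the Lebesgue $L^2$ norm on $\mathcal B$, regarding $m$ as a vector of $K$ functions. We call $\kappa$ *$t$-stable* if, for some constant $C$,
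$$
\|m-m'\|\le C\|\kappa^{\rm T}(m-m')\|=C\|g_m-g_{m'}\| \tag{5}
$$
for all square-integrable $m,m'$ that each have at least $t$ null treatments, not necessarily the same ones.

**Theorem 4.**

*(i) Consider a normal mixture in which, for each $i$, the numbers $(\Omega_1)_{ii},\ldots,(\Omega_K)_{ii}$ are distinct. Then $\kappa$ is $\nu$-stable on every $\mathcal B$, with $\nu$ given by (3).*

*(ii) Among the continuous maps from $\mathcal B$ to the interior of the probability simplex, the $1$-stable maps form an open and dense set in the uniform norm.*

By (ii), the sufficiency of one null treatment does not depend on normality or on polynomial log odds. This statement concerns the recovery of $m$ given $\kappa$. Equivalence is still needed to learn $\kappa$.

### 5.2 A least squares estimator

Suppose $|Y|\le1$, $t<p$, and $f(x)$ is bounded away from zero and infinity on $\mathcal B$. Let $\mathcal M$ consist of the outcome models on $\mathcal B$ that are bounded by one, have at least $t$ null treatments, and have each $m(u,\cdot)$ in a fixed Hölder ball of smoothness $\beta$. Let $\mathcal M_n\subset\mathcal M$ be a smallest uniform $\epsilon_n$-net, where $\epsilon_n=n^{-\beta/(2\beta+p-t)}$.

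> *Step 1.* From a sample of treatments, estimate probability vectors $\hat\kappa(x)$ and $\hat f(u)$.
>
> *Step 2.* From an independent sample of $n$ observations with $X\in\mathcal B$, find $\hat m\in\mathcal M_n$ that minimizes $\sum_i\{Y_i-\hat\kappa(X_i)^{\rm T}m(X_i)\}^2$.
>
> *Step 3.* Set $\hat\mu(x)=\sum_u\hat f(u)\hat m(u,x)$.

**Proposition 4.** *If $\kappa$ is $t$-stable, then conditionally on the first sample and uniformly over $m\in\mathcal M$,*
$$
E\|\hat\mu-\mu_m\|^2\le C'\Big\{n^{-2\beta/(2\beta+p-t)}+\|\hat\kappa-\kappa\|^2+\max_u|\hat f(u)-f(u)|^2\Big\}
$$
*for a constant $C'$ and any matching of estimated and true labels.*

The first term is the minimax rate for regression on $p-t$ variables (Stone, 1982). It could not be improved even if $U$ were observed and the null treatments were known. The other terms are of smaller order when the mixture is estimated at the parametric rate. The bound does not require correct selection of the null treatments, or any minimum size for the active effects.

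## 6. Discussion

Dependence among treatments beyond a shared factor is usually treated as an obstacle to multi-treatment causal inference. Our results show that when this dependence varies with the confounder, it can replace most of the null treatments assumption. The required number can be computed from the treatment model before any outcome is examined.

Several limitations remain. We rely on equivalence, and on the latent variable of the treatment model being the only confounder. The treatments are continuous. For $q\ge2$, we determine the generic value of $\nu$ only to within one. Stability is proved only for categorical confounders, and the constant in (5) must grow as the distribution approaches one that needs more null treatments. Finally, the estimator of Section 5.2 establishes a rate; we have not studied its computation or its behavior in moderate samples.

## References

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *JASA* 80, 580–598.

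Chow, W.-L. (1939). Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.* 117, 98–105.

D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. *AISTATS*.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *JRSS B* 80, 793–815.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

John, F. (1941). The Dirichlet problem for a hyperbolic equation. *Amer. J. Math.* 63, 141–154.

Jung, Y. (2026). Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA* 111, 132–144.

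Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in function spaces. *Amer. Math. Soc. Transl.* 17, 277–364.

Kővári, T., Sós, V. T. and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloq. Math.* 3, 50–57.

Miao, W. (2025). Leveraging specificity for causal inference in observational studies. arXiv:2506.18469.

Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA* 118, 1953–1967. arXiv:2011.04504.

Ogburn, E. L., Shpitser, I. and Tchetgen Tchetgen, E. J. (2019). Comment on "Blessings of multiple causes". *JASA* 114, 1611–1615.

Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Stat.* 85, 777–792.

Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

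Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Tang, D., Kong, D. and Wang, L. (2023). The synthetic instrument: from sparse association to sparse causation. arXiv:2304.01098.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* 45, 1863–1894.

Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes. *JASA* 114, 1574–1596.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39, 209–214.

Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* 101, 253–268.

---

# Supplement

## S.1. Proofs for Section 2

### S.1.1 Proof of Lemma 1

By equivalence, any rival explanation of the data can be relabeled to have the true $f(x,u)$. Relabeling preserves its null treatments and its value of $E\{Y(x)\}$. Hence $t\ge\nu$ suffices.

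If $t<\nu$, take confusing models $m,m'$ with common regression $g$. Generate $U_x^*\sim f(\cdot\mid x)$ from noise independent of $(X,U)$, and set
$$
Y(x)=m(U,x)+m'(U^*_x,x)-g(x),\qquad Y'(x)=m'(U,x)+m(U_x^*,x)-g(x).
$$
Both satisfy ignorability, and their outcome models are $m$ and $m'$. Given $X=x$, the variables $U$ and $U_x^*$ are independent and identically distributed. The two observed distributions therefore coincide, while $\mu_m\ne\mu_{m'}$. ∎

### S.1.2 Proof of Proposition 1

Let $|N|=\lfloor p/2\rfloor$ and let $N'$ be its complement. For compact sets $D,D'$ of confounder values with positive probability, put
$$
m=\frac{1_D(u)\,f(x_{N'}\mid U\in D')}{\Pr(U\in D)\,f(x_{N'}\mid u)},\qquad
m'=\frac{1_{D'}(u)\,f(x_N\mid U\in D)}{\Pr(U\in D')\,f(x_N\mid u)}.
$$
These ignore $N$ and $N'$ respectively. Both $g_m(x)f(x)$ and $g_{m'}(x)f(x)$ equal $f(x_N\mid U\in D)f(x_{N'}\mid U\in D')$. By continuity and compactness,
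$$
\mu_m(x)=f(x_{N'}\mid U\in D')\,E\{1/f(x_{N'}\mid U)\mid U\in D\}
$$
is finite, and so is $\mu_{m'}$.

The two means depend on disjoint coordinates, so they can be equal only if they are constant. If this happened for a fixed $D$ and every $D'$, the density $f(x_{N'}\mid U\in D')$ would not depend on $D'$. Then $X_{N'}$ would be independent of $U$, contrary to assumption. Hence $N,N'$ are confusable. ∎

## S.2. Proofs for Section 3

We use the standard fact that exponentials of real polynomials with pairwise nonconstant differences are linearly independent. It follows by restricting to a generic line and comparing growth.

Given $N,N'$, write
$$
P_u=P_u'(x_{-N})+P_u''(x_{-N'})+P_u^\circ,
$$
where $P_u^\circ$ collects the monomials that meet both $N$ and $N'$. Place $u$ and $v$ in the same *group* if $P_u^\circ=P_v^\circ$, that is, if $P_u-P_v$ splits.

**Lemma S.1.** *Let $m$ ignore $N$, let $m'$ ignore $N'$, and put $\gamma_u=\{m(u,\cdot)-m'(u,\cdot)\}\exp(P_u'+P_u'')$. For almost every $x$, the equality $g_m(x)=g_{m'}(x)$ implies $\sum_{u\in J}\gamma_u(x)=0$ for every group $J$.*

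*Proof.* The equality of the regressions is
$$
\sum_J\Big\{\sum_{u\in J}\gamma_u(x)\Big\}\exp P_J^\circ(x)=0. \tag{S.1}
$$
If there is one group, we are done. Otherwise the $P_u^\circ$ generate a free abelian group with a basis $S_1,\ldots,S_d$, where $d\ge1$. The functions $\exp P_J^\circ$ are distinct Laurent monomials in $e^{S_1},\ldots,e^{S_d}$.

Suppose the implication fails on a set $E$ of positive measure, which we may take to lie in a bounded rectangle. Write $x=(r,s,z,w)$ for the blocks indexed by $R$, $N\setminus N'$, $N'\setminus N$ and $N\cap N'$. Some blocks may be empty. Fix $n>4K$ and form the points
$$
x^{ij}=(r,s_i,z_j,w_{ij}),\qquad 1\le i,j\le n,
$$
drawing all blocks independently and uniformly from the corresponding factors of the rectangle.

*All $n^2$ points lie in $E$ with positive probability.* Let $\phi(r,s,z)$ be the probability over $w$ that $(r,s,z,w)\in E$. Two applications of Jensen's inequality, as in Kővári et al. (1954), give
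$$
\mathbb E\prod_{i,j}\phi(r,s_i,z_j)\ge\Big\{\mathbb E\prod_j\phi(r,s_1,z_j)\Big\}^n\ge(\mathbb E\phi)^{n^2}>0.
$$

*Almost surely, the $dn^2$ numbers $\exp S_l(x^{ij})$ are algebraically independent over $\mathbb Q$.* Every monomial of $S_l(x^{ij})$ contains a coordinate of $w_{ij}$, or coordinates of both $s_i$ and $z_j$. Different cells $(i,j)$ thus share no monomial. The $dn^2$ polynomials $S_l(x^{ij})$ are therefore linearly independent over $\mathbb Z$, and they have no constant terms. A nonzero rational polynomial in their exponentials is then a nontrivial combination of exponentials of polynomials with nonconstant differences. This is a nonzero analytic function of the blocks, so it vanishes with probability zero. There are only countably many rational polynomials, which proves the claim.

Choose points with both properties. The numbers $m(u,x^{ij})$ and $\exp P'_u(x^{ij})$ depend only on $(u,j)$. The numbers $m'(u,x^{ij})$ and $\exp P''_u(x^{ij})$ depend only on $(u,i)$. Together they generate a field $\mathbb F$ of transcendence degree at most $4Kn$ that contains every $\gamma_u(x^{ij})$.

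Since $x^{ij}\in E$, equation (S.1) is a nontrivial algebraic relation over $\mathbb F$ among the $d$ numbers $\exp S_l(x^{ij})$. Adjoining these numbers for all cells gives a field of transcendence degree at most $4Kn+(d-1)n^2<dn^2$. This contradicts their algebraic independence. ∎

### S.2.1 Proof of Theorem 1

For (i), write $P_u-P_v=Q'(x_{-N})+Q''(x_{-N'})$. Let $m$ equal $e^{-Q'}$ at level $u$ and zero elsewhere. Let $m'$ equal $e^{Q''}$ at level $v$ and zero elsewhere. The regressions agree because $P_u-Q'=P_v+Q''$. The ratio $\mu_m/\mu_{m'}=\{f(u)/f(v)\}\exp(P_u-P_v)$ is not constant. Both models are bounded on compact sets.

For (ii), every group is a singleton, so Lemma S.1 gives the conclusion.

For (iii), $P_u-P_v$ splits exactly when $N,N'$ are disjoint and no edge of $G_{uv}$ joins them. ∎

### S.2.2 Proof of Proposition 2

For sufficiency, multiply the models in S.2.1 by the indicator of a set of $x_R$ that has positive measure and on which the two bounds are uniform.

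For necessity, we first prove a claim. Suppose $\sum_jk_je^{Q_j}$ is bounded on a Euclidean space, where all $k_j\ne0$ and the $Q_j$ have degree at most two and nonconstant differences. Then each $Q_j$ is bounded above.

Indeed, if $Q_1$ is not, there is a direction $a$ such that $Q_1(z+\lambda a)\to\infty$ as $\lambda\to\infty$, for every $z$. Merge the terms for which $Q_j(z+\lambda a)-Q_j(z)$ is the same polynomial in $(z,\lambda)$. For almost every $z$, the merged coefficients $\sum k_je^{Q_j(z)}$ are nonzero, and the exponents are distinct polynomials in $\lambda$ without constant terms. A single term then dominates as $\lambda\to\infty$, and it diverges. This proves the claim.

Now let bounded $m,m'$ confuse $N,N'$. The sets are disjoint by Theorem 1. Fix $x_R$, write $s=x_N$ and $z=x_{N'}$, and put $A_u(z)=e^{P'_u}$ and $B_u(s)=e^{P''_u}$. For almost every $x_R$ and every group $J$, Lemma S.1 gives
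$$
\sum_{u\in J}\{m(u,z)A_u(z)\}B_u(s)=\sum_{v\in J}A_v(z)\{m'(v,s)B_v(s)\}.
$$
Every $P_u-P_v$ involves every treatment, so the families $(A_u)_{u\in J}$ and $(B_u)_{u\in J}$ are each linearly independent for almost every $x_R$. Both sides therefore equal $\sum_{u,v}k_{uv}B_u(s)A_v(z)$ for some matrix $(k_{uv})$, and
$$
m(u,\cdot)=\sum_vk_{uv}A_v/A_u,\qquad m'(v,\cdot)=\sum_uk_{uv}B_u/B_v.
$$
If these matrices are all diagonal, then $m=m'$ at this $x_R$. Hence $k_{uv}\ne0$ for some $u\ne v$ on a set of $x_R$ of positive measure. On that set, the claim shows that $A_v/A_u=e^{-Q'}$ and $B_u/B_v=e^{Q''}$ are bounded. ∎

## S.3. Proofs for Section 4

### S.3.1 Proof of Proposition 3

Let $J$ be the Jacobian of $T$. It has rank $q$ almost everywhere. Otherwise, near a point of maximal rank, there is a smooth nonvanishing $a(x)$ with $\sum_ka_k\nabla T_k=0$. Differentiating gives $\sum_ka_kM_k=\sum_k\nabla T_k\nabla a_k^{\rm T}$, which has rank at most $q$ and contradicts the rank condition.

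Write $\log f(x)=T_0(x)+H\{T(x)\}$, where $H(\tau)=\log\int h(u)e^{u^{\rm T}\tau}du$. Near the image of a point where $J$ has full rank, $H$ is finite almost everywhere, and hence everywhere by convexity. There it is smooth with positive definite Hessian.

Let tildes denote a second member of the model with the same $f(x)$. On a small ball where $J$ and $\tilde J$ have full rank,
$$
H(T)-\tilde H(\tilde T)=\tilde T_0-T_0. \tag{S.2}
$$
At a point of the ball, take $v\in\ker J\cap\ker\tilde J$ and put $\sigma(v)=(v^{\rm T}M_kv)_{1\le k\le q}$. Differentiate (S.2) twice in the direction $v$ and once in an arbitrary direction. The right side is quadratic, so
$$
\sigma(v)^{\rm T}(\nabla^2H)J=\tilde\sigma(v)^{\rm T}(\nabla^2\tilde H)\tilde J.
$$
The vectors $\sigma(v)$ span $\mathbb R^q$. Otherwise a nontrivial combination of the $M_k$ would vanish as a quadratic form on a subspace of codimension at most $2q$, and would have rank at most $4q$. Thus $J$ and $\tilde J$ have the same row space throughout the ball. Locally, $\tilde T$ is then a smooth function of $T$, and by (S.2) so is $\tilde T_0-T_0$.

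If a quadratic polynomial locally equals $\phi(T)$, its constant Hessian is
$$
-\sum_k\partial_k\phi(T)M_k+J^{\rm T}(\nabla^2\phi)J.
$$
Subtracting the values at two points gives a combination of the $M_k$ of rank at most $2q$, whose coefficients must vanish. So $\phi$ is affine. As all the polynomials vanish at the origin, $\tilde T=BT$ and $\tilde T_0=T_0+a^{\rm T}T$ for an invertible matrix $B$ and a vector $a$.

It follows that $(X,B^{\rm T}\tilde U+a)$ has a density $h^*(u)\exp(T_0+u^{\rm T}T)$. The Laplace transforms of $h^*$ and $h$ agree on an open set, so $h^*=h$.

Finally, complex symmetric matrices of rank at most $p-q$ form a cone of codimension $q(q+1)/2\ge q$. A generic $q$-dimensional subspace meets this cone only at zero. Generically, every nontrivial combination thus has rank at least $p-q+1$, which exceeds $4q$ if $p\ge5q$. ∎

### S.3.2 Two lemmas

Let $m,m'$ ignore $N,N'$ and have a common regression $g$. Define
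$$
A(\tau,x_{-N})=\int m(u,x_{-N})h(u)e^{u^{\rm T}\tau}du
$$
where the integral converges absolutely, and set it to zero elsewhere. Define $A'$ from $m'$ in the same way. Then, almost everywhere,
$$
F(x):=g(x)f(x)e^{-T_0(x)}=A\{T(x),x_{-N}\}=A'\{T(x),x_{-N'}\}, \tag{S.3}
$$
with absolute convergence. Part (b) below uses the bracket condition of Chow (1939).

**Lemma S.2.** *Suppose $\partial T/\partial x_N$ and $\partial T/\partial x_{N'}$ each have rank $q$ somewhere. Then $m=m'$ under either of the following conditions.*

*(a) Near almost every point, $F$ equals a measurable function of $(T,x_R)$.*

*(b) There are polynomial vector fields, each annihilating $T$ and having components only in $N$ or only in $N'$, which with their iterated brackets span a space of dimension $|N\cup N'|-q$ at some point.*

*Proof.* The rank and spanning conditions are expressed by nonvanishing of polynomials, so they hold on an open set of full measure. We work near a point $x^0$ of that set.

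Assume (a), with $F=F_0(T,x_R)$. The map $x\mapsto(T,x_{-N})$ is a submersion. Hence $A(\tau,x_{-N})=F_0(\tau,x_R)$, with absolute convergence, for almost every $(\tau,x_{-N})$ near $(T(x^0),x^0_{-N})$. The same holds for $A'$. By Fubini's theorem, for almost every $x$ near $x^0$, the Laplace transforms of $m(\cdot,x)h$ and $m'(\cdot,x)h$ converge absolutely and agree almost everywhere in an open ball. By convexity of the domain of convergence and continuity, they agree throughout the ball. Uniqueness of Laplace transforms gives $m(\cdot,x)=m'(\cdot,x)$.

Assume (b). Let $V$ be one of the fields, with components in $N$. In local coordinates that include $(T,x_{-N})$, the field $V$ differentiates only the remaining coordinates. By (S.3), the bounded function $\arctan F$ does not depend on these, so $V\arctan F=0$ in the sense of distributions. The same holds for fields with components in $N'$, and therefore for all brackets.

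All these fields annihilate the submersion $(T,x_R)$, whose fibers have dimension $|N\cup N'|-q$. They therefore span the tangent spaces of its fibers. In coordinates that include $(T,x_R)$, each remaining coordinate derivative is a smooth combination of the fields, and so annihilates $\arctan F$. This gives (a). ∎

For the lower bounds, fix a smooth, nonnegative, nonzero function $\psi$ with compact support in $\mathcal U$. Put
$$
\omega(x)=e^{T_0(x)}\int\psi(u)e^{u^{\rm T}T(x)}du>0 .
$$
This function has moments of all orders, because the conditional means and covariances of $X$ are bounded on the support of $\psi$.

**Lemma S.3.** *(a) If $\delta^{\rm T}T$ is nonconstant and splits over $(N,N')$ for some $\delta$, then $N,N'$ are confusable.*

*(b) For any polynomial $\Psi(\tau,x_{-N})$, there is an outcome model $m$ ignoring $N$ with*
$$
g_m(x)f(x)=\omega(x)\Psi\{T(x),x_{-N}\},\qquad \mu_m(x)=\int\Psi\{T(x'),x_{-N}\}\,\omega(x')\,dx'.
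$$

*Proof.* For (a), rescale $\delta$ so that $\psi(\cdot-\delta)$ is supported in $\mathcal U$, and write $\delta^{\rm T}T=Q'(x_{-N})+Q''(x_{-N'})$. Take
$$
m=\psi(u)e^{Q'}/h(u),\qquad m'=\psi(u-\delta)e^{-Q''}/h(u).
$$
Both regressions equal $\omega e^{Q'}/f$. The ratio $\mu_m/\mu_{m'}$ is a positive multiple of $\exp(\delta^{\rm T}T)$, which is not constant.

For (b), take $m=h(u)^{-1}\Psi(-\nabla_u,x_{-N})\psi(u)$. Integration by parts gives the first identity. The second follows in the same way after substituting $f(u)=\int f(x',u)dx'$ in (1). ∎

### S.3.3 Proof of Theorem 2

*Upper bound in (i).* Let $|N|=|N'|=q+1$. Let $V$ be the field with components in $N$ given by the signed maximal minors of the $q\times(q+1)$ matrix $\partial T/\partial x_N$. Then $VT=0$, and $V\ne0$ exactly where that matrix has rank $q$. Define $W$ from $N'$ in the same way. If $N=N'$, Lemma S.2(b) applies whenever $V(0)\ne0$, which holds generically.

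Otherwise put $l=q-|N\cap N'|\ge0$, so that $|N\cup N'|-q=l+2$. It suffices that the $l+2$ fields
$$
V,\quad W,\quad {\rm ad}_VW=[V,W],\quad\ldots,\quad {\rm ad}_V^{\,l}W \tag{S.4}
$$
be linearly independent at the origin. Their minors are polynomials in $(c_k,M_k)_{1\le k\le q}$, so one example establishes generic independence.

Denote the coordinates in $N\setminus N'$ by $s_0,\ldots,s_l$, those in $N'\setminus N$ by $z_0,\ldots,z_l$, and those in $N\cap N'$ by $w_1,\ldots,w_{q-l}$. Take
$$
T_k=s_k-z_k+s_0z_{k-1}\quad(1\le k\le l),\qquad T_{l+j}=w_j\quad(1\le j\le q-l).
$$
The minors that omit $s_0$ and $z_0$ are $\pm1$. In the coordinates $(T,s_0,z_0,\ldots,z_l,x_R)$ we therefore have, up to signs,
$$
V=\partial_{s_0},\qquad W=\sum_{k=0}^ls_0^k\,\partial_{z_k}.
$$
At the origin, ${\rm ad}_V^{\,k}W=\pm k!\,\partial_{z_k}$, so the fields (S.4) are independent. There are finitely many pairs $N,N'$, and hence $\nu\le q+1$ outside a proper algebraic subset.

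*Lower bound in (i).* Let $N=N'$ have size $q-1$. The entries of $(T,x_{-N})$ are $p+1$ polynomials in $p$ variables, so $\Phi\{T(x),x_{-N}\}\equiv0$ for some nonzero polynomial $\Phi$. Apply Lemma S.3(b) with $\Psi=\Phi^2$. Then $g_m=0$. Outside the exceptional set, the Jacobian of $T$ has rank $q$ somewhere, so the range of $T$ has nonempty interior. Thus $\mu_m>0$ almost everywhere, and $m$ is confused with the zero model.

*Part (ii).* If $2t\ge p+q$, any two sets of size $t$ share $q$ elements. Lemma S.2(b) applies with both sets replaced by these $q$ elements, since the required dimension is then zero. If $2t<p+q$, choose $N,N'$ of size $t$ sharing at most $q-1$ elements. There is $\delta\ne0$ such that $\sum_k\delta_kc_k$ vanishes on $N\cap N'$. The nonconstant linear function $\delta^{\rm T}T$ then splits, and Lemma S.3(a) applies. ∎

### S.3.4 Proof of Theorem 3

Lemma S.3(a) gives $\nu\ge1+b(G)$. We show that $\nu\le t:=\max\{2,1+b(G)\}$.

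Let $|N|=|N'|=t$. If $i\in N\cap N'$, Lemma S.2(b) applies with both sets replaced by $\{i\}$, because $\partial T/\partial x_i\not\equiv0$. If the sets are disjoint, an edge joins them. Shrink them to pairs that retain this edge, with coordinates $s$ and $z$. The corresponding $2\times2$ block $C$ of $M$ is nonzero.

Let $O$ be the rotation by a right angle, and set $V=(O\nabla_sT)\cdot\partial_s$ and $W=(O\nabla_zT)\cdot\partial_z$. Both annihilate $T$. The form $\theta=\nabla_sT\cdot ds$ vanishes on $V$ and $W$. The $s$-component of $[V,W]$ is $OCO\nabla_zT$, so
$$
\theta([V,W])=(\nabla_sT)^{\rm T}OCO\,\nabla_zT.
$$
Since $M$ is nonsingular, $(\nabla_sT,\nabla_zT)$ takes every value in $\mathbb R^4$, and this expression is nonzero somewhere. At such a point $V,W,[V,W]$ are independent, and Lemma S.2(b) applies. This proves (i) and the first assertion of (ii).

For the second assertion, we may take $M$ positive definite by changing the sign of $U$. Equal singletons are not confusable, as shown above. Let $N=\{i\}$ and $N'=\{j\}$ with $i\ne j$, and let $\vartheta\in(0,\pi)$ be the corresponding angle. Completing the square in $(x_i,x_j)$ gives
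$$
T=\tau_0(x_R)-\tfrac12|\zeta|^2,\qquad \zeta=M_{ii}^{1/2}(x_i-a_i)+e^{{\rm i}\vartheta}M_{jj}^{1/2}(x_j-a_j),
$$
where $a_i,a_j$ are affine in $x_R$ and $\tau_0$ is a polynomial. For fixed $x_R$, ${\rm Im}\,\zeta$ is a nonconstant affine function of $x_j$ alone, and ${\rm Im}(e^{-{\rm i}\vartheta}\zeta)$ is such a function of $x_i$ alone.

By (S.3), $F$ is invariant under the reflections $\zeta\mapsto-\bar\zeta$ and $\zeta\mapsto-e^{2{\rm i}\vartheta}\bar\zeta$, and hence under rotation by $2\vartheta$. If $\vartheta/\pi$ is irrational, this rotation is ergodic on every circle. Then $F$ is a function of $(T,x_R)$, and Lemma S.2(a) applies.

Suppose instead that $n\vartheta\in\pi\mathbb Z$ for some $n\ge1$. Then $\zeta^{2n}=(e^{-{\rm i}\vartheta}\zeta)^{2n}$, so the identity
$$
{\rm Re}\,\zeta^{2n}=\sum_{k=0}^n\binom{2n}{2k}(|\zeta|^2-y^2)^{n-k}(-y^2)^k
$$
holds both for $y={\rm Im}\,\zeta$ and for $y={\rm Im}(e^{-{\rm i}\vartheta}\zeta)$. Substituting $|\zeta|^2=2\{\tau_0(x_R)-T\}$ gives polynomials with $\Psi(T,x_{-i})\equiv\Psi'(T,x_{-j})$. The two models supplied by Lemma S.3(b) have the same regression.

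The coefficient of $y^{2n}$ above is the nonzero constant $(-1)^n2^{2n-1}$. So $\mu_m$ has degree $2n$ in $x_j$, whereas $\mu_{m'}$ does not depend on $x_j$. Thus $\{i\}$ and $\{j\}$ are confusable. ∎

## S.4. Proofs for Section 5

The next lemma combines Theorem 1 with a compactness argument familiar from additive models (Breiman and Friedman, 1985).

**Lemma S.4.** *Under model (2), let $t\ge1$ and suppose the following for all $u\ne v$.*

*(a) For each $i$ and every value of $x_{-i}$, the polynomial $P_u-P_v$ is nonconstant in $x_i$.*

*(b) For all disjoint $N,N'$ of size $t$ and every value of $x_R$, it does not split as a polynomial in $(x_N,x_{N'})$.*

*Then $\kappa$ is $t$-stable.*

*Proof.* By (a), the matrix $\int\kappa\kappa^{\rm T}dx_i$, integrated over the $i$th side of $\mathcal B$, is positive definite for every $x_{-i}$. By compactness its eigenvalues have a uniform positive lower bound. This proves (5) when $m$ and $m'$ ignore a common treatment.

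Otherwise they ignore disjoint sets $N,N'$ of size $t$. Write $(s,z,r)=(x_N,x_{N'},x_R)$, and define
$$
L_r(a,a')=\kappa(s,z,r)^{\rm T}\{a(z)-a'(s)\}
$$
for $(a,a')\in L^2(dz)^K\oplus L^2(ds)^K$. The diagonal blocks of $L_r^*L_r$ are multiplication by $\int\kappa\kappa^{\rm T}ds$ and $\int\kappa\kappa^{\rm T}dz$, which have bounded inverses. The off-diagonal blocks are integral operators with bounded kernels, which are compact. Hence $L_r^*L_r$ is Fredholm, and $L_r$ is bounded below on the orthogonal complement of its kernel.

By (b) and Theorem 1(ii), applied with $r$ fixed, this kernel consists of the pairs in which $a=a'$ is a constant vector. In particular it does not depend on $r$. The map $r\mapsto L_r$ is continuous in operator norm, so the lower bound is uniform over the compact range of $r$.

The map $(a,a')\mapsto a(z)-a'(s)$ is bounded and vanishes on the kernel. Its norm at $(a,a')$ is therefore at most a fixed multiple of that of $L_r(a,a')$. Squaring and integrating over $r$ gives (5) for this pair $N,N'$. There are finitely many pairs. ∎

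### S.4.1 Proof of Theorem 4

For (i), the coefficient of $x_i^2$ in $P_u-P_v$ is a nonzero constant, which gives condition (a). Any two disjoint sets of size $\nu$ are joined by an edge of $G_{uv}$. The coefficient of the corresponding $x_ix_j$ is a nonzero constant, which gives (b).

For (ii), suppose $\kappa$ satisfies (5) and $\sup_x|\tilde\kappa(x)-\kappa(x)|\le1/(2C)$. By the triangle inequality, $\tilde\kappa$ satisfies (5) with constant $2C$. This proves openness.

For density, approximate each $\log\kappa_u$ uniformly by a polynomial of degree less than some $d\ge2$, and add $\epsilon u(x_1+\cdots+x_p)^d$ with $\epsilon>0$ small. In the resulting difference $P_u-P_v$, the coefficient of $x_i^d$ is $\epsilon(u-v)$ and that of $x_i^{d-1}x_j$ is $\epsilon d(u-v)$. This remains so whatever values are substituted for the other variables. Lemma S.4 therefore applies with $t=1$. ∎

### S.4.2 Proof of Proposition 4

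We use two standard results. First, a Hölder ball of smoothness $\beta$ on a $k$-dimensional rectangle has uniform $\epsilon$-entropy $O(\epsilon^{-k/\beta})$ (Kolmogorov and Tikhomirov, 1961). Hence $\log|\mathcal M_n|=O(n\epsilon_n^2)$.

Second, consider least squares over $L$ fixed candidates, with the candidates and the outcome bounded by one. Its expected squared $L^2(f)$ error is at most twice that of the best candidate plus $O\{(1+\log L)/n\}$ (Györfi et al., 2002, Theorem 7.1).

Conditionally on the first sample, the candidates $\hat\kappa^{\rm T}m'$ with $m'\in\mathcal M_n$ are fixed and bounded by one. The best of them has squared error $O(\epsilon_n^2+\|\hat\kappa-\kappa\|^2)$. Since $f$ is bounded above and below on $\mathcal B$,
$$
E\|\hat\kappa^{\rm T}\hat m-g_m\|^2=O(\epsilon_n^2+\|\hat\kappa-\kappa\|^2).
$$
As $\hat m$ is bounded, the same bound holds for $E\|\kappa^{\rm T}(\hat m-m)\|^2$. By (5), it also holds for $E\|\hat m-m\|^2$. The result follows from
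$$
\hat\mu-\mu_m=\sum_uf(u)\{\hat m(u,\cdot)-m(u,\cdot)\}+\sum_u\{\hat f(u)-f(u)\}\hat m(u,\cdot).\qquad∎
$$
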